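# Which Node Dynamics Make a Neural Network for Sparse Approximation Converge? An Exact Criterion for Rational Filters

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Locally Competitive Algorithm (LCA) is an analog network for sparse approximation. Its convergence theory treats each node as an ideal first-order low-pass filter, whereas circuits have additional dynamics. We determine which filters can replace the ideal one. Let all nodes share a stable, strictly proper rational transfer function $H$ with $H(0)=1$. We prove that the LCA converges to a single fixed point for every dictionary, signal, initial state and monotone Lipschitz subanalytic shrinkage function if and only if $H(i\omega)$ can be made purely imaginary by multiplying it by a nonzero Lévy exponent. The same condition characterizes convergence of bounded trajectories in all symmetric networks with monotone Lipschitz subanalytic activations. When it fails, some LCA has a nonconstant periodic output. A filter without zeros qualifies exactly when it has one pole or two real poles, so critical damping is the sharp boundary for second-order nodes. For longer RC cascades and activations of slope at most one, we find the sharp bound on the dictionary norm that guarantees convergence.

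## I. INTRODUCTION

Sparse approximation represents a signal $y\in\mathbb R^M$ with a few columns of a dictionary $\Phi\in\mathbb R^{M\times N}$, whose columns have unit norm. The usual approach minimizes $\frac12\|y-\Phi a\|^2+\lambda\sum_n C(a_n)$ for a sparsity penalty $C$. The Locally Competitive Algorithm (LCA) of Rozell et al. [1] seeks critical points of this objective with the network

$$\tau\dot u=-u+Ja+b,\qquad a=T(u),\tag{1}$$

where $J=I-\Phi^T\Phi$, $b=\Phi^Ty$, and the entrywise activation $T$ is determined by $C$. Continuing the analysis in [2], Balavoine, Rozell and Romberg [3] used the Łojasiewicz inequality to obtain convergence to a single fixed point, even for nonconvex penalties and non-isolated solutions.

Their purpose was to certify analog implementations such as [4]. However, (1) assumes that each node has exactly the transfer function $1/(1+\tau s)$. Amplifiers, synaptic filters and parasitic elements all change this function. We therefore study

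$$\dot x_n=Ax_n+B\,(Ja+b)_n,\qquad u_n=Ex_n,\qquad a_n=T(u_n),\tag{2}$$

where $x_n$ is the internal state vector of node $n$ and $H(s)=E(sI-A)^{-1}B$ is its scalar transfer function. We call (2) a *symmetric network* if $J=J^T$, and an *LCA* if $J$ and $b$ have the form above. When $H(0)=1$, networks (1) and (2) have the same equilibrium values of $u$ and $a$. The question is for which $H$ the convergence theorem survives.

The answer involves *Lévy exponents*, the functions

$$\psi(\omega)=-i\theta\omega+\sigma\omega^2+\int\big(1-e^{i\omega z}+i\omega z\mathbf 1_{|z|\le1}\big)\,\nu(dz),\tag{3}$$

where $\theta\in\mathbb R$, $\sigma\ge0$, and $\nu$ is a positive measure on $\mathbb R\setminus\{0\}$ with $\int\min(1,z^2)\,d\nu<\infty$.

Our hypotheses, detailed in Section II, are that $H$ is rational, stable and strictly proper with $H(0)=1$ (H1), that $T$ is nondecreasing, Lipschitz and subanalytic (H2), and that $T$ shrinks its argument (H3).

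**Theorem 1.** *For a filter $H$ satisfying (H1), the following are equivalent.*

*(a) For every dictionary, signal and activation satisfying (H2)–(H3), every trajectory of the LCA (2) converges to a single fixed point.*

*(b) In every symmetric network (2) satisfying (H2), every bounded trajectory has finite length and converges to a single fixed point.*

*(c) No LCA (2) satisfying (H2)–(H3) has a nonconstant periodic trajectory.*

*(d) There is a Lévy exponent $\psi\not\equiv0$ such that*

$$\operatorname{Re}\big[\psi(\omega)H(i\omega)\big]=0\qquad\text{for all }\omega\in\mathbb R.\tag{4}$$

We call such a filter *safe*. The ideal node is safe, with $\psi=\tau\omega^2-i\omega$. The next result gives tests that can be read directly from a circuit.

**Theorem 2.** *Let $H$ satisfy (H1).*

*(i) If $H$ is safe, then its step response is nondecreasing, it has no zeros in $\operatorname{Re}s\ge0$, and its relative degree is at most two.*

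*(ii) $H$ is safe if its impulse response is nonincreasing, or if it is a product of two RC impedances. These are the functions $c_0+\sum_l c_l/(s+p_l)$ with $c_0,c_l\ge0$ and $p_l>0$.*

*(iii) A filter $H=1/p$ is safe if and only if the polynomial $p$ has degree one, or has degree two and real roots.*

Thus nodes obeying $\ddot u+2\zeta\dot u+u=Ja+b$, with $\zeta>0$, are safe exactly when $\zeta\ge1$. More generally, any overshoot in the step response, however small, permits a sustained oscillation in some LCA.

Three or more RC stages are never safe. They can still be used for $\ell_1$-minimization if the dictionary norm is controlled.

**Theorem 3.** *Let $H=1/p$, where $p(s)=\prod_{l=1}^k(1+\tau_ls)$, $k\ge3$ and $\tau_l>0$. Define $\omega_\pi>0$ by $\sum_l\arctan(\tau_l\omega_\pi)=\pi$, and put $g_H=|p(i\omega_\pi)|$. If $T$ satisfies (H2)–(H3) with Lipschitz constant $1$ and*

$$\|\Phi\|^2<1+g_H,$$

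*then every trajectory of the LCA (2) converges to a single fixed point. Some soft-threshold LCA with $\|\Phi\|^2=1+g_H$ has a nonconstant periodic output.*

The oscillating network in Theorem 1, including its activation, depends on $H$. We do not claim that its periodic trajectory is attracting, or that (4) is necessary for one fixed activation.

Section II states the hypotheses and reviews earlier work. Section III develops the lemmas, Section IV proves the theorems, and Section V gives an explicit oscillating network.

## II. BACKGROUND

### A. Hypotheses

- **(H1)** The matrices $A,B,E$ are real, all eigenvalues of $A$ have negative real part, and $H(0)=1$. We write $H=q/p$ in lowest terms, with $q(0)=p(0)=1$.
- **(H2)** $T:\mathbb R\to\mathbb R$ is nondecreasing, subanalytic and $\alpha$-Lipschitz for some $\alpha>0$.
- **(H3)** $0\le T(r)/r\le1$ for $r\ne0$.

The soft threshold satisfies (H2)–(H3) with $\alpha=1$. The firm and SCAD thresholds satisfy them with larger $\alpha$. Dead zones, unbounded outputs and noncoercive objectives are allowed. Our Lipschitz bound is global, whereas [3] requires one only on bounded sets. The activations constructed for the converse in Theorem 1 also meet every hypothesis of [3].

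### B. Earlier work

Convergence theory for symmetric networks with first-order nodes goes back to Cohen and Grossberg [5] and Hopfield [6]. Forti and Tesi [7] proved finite trajectory length in the analytic case. For the first-order LCA and related networks, see [2], [3], [8], [9].

Beyond first order, Babcock and Westervelt [10] found that inertia can produce complicated dynamics in small circuits. Marcus and Westervelt [11] analyzed delays by linearization. Sufficient conditions for convergence with delay or memory appear in [12], [13], and Londen [14] treated scalar Volterra equations with nonincreasing kernels. We know of no earlier characterization of the filters that preserve convergence for all symmetric networks.

Our sufficiency proof uses the multiplier method of O'Shea [15] and Zames and Falb [16]. Frequency methods for multiple equilibria are developed in [17]. The drift, quadratic and jump terms of (3) correspond to the Popov, slope and O'Shea–Zames–Falb multipliers. Theorem 3 is in the spirit of the single-loop criteria of Brockett and Willems [18].

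The converse draws on the link between multipliers and rearrangement inequalities [19]. Kharitenko and Scherer [20] used duality to prove exactness of a discrete-time multiplier test for multivariable nonlinearities. Here the nonlinearity must be one scalar function applied entrywise. The freedom to choose the symmetric matrix is what makes an exact converse possible.

## III. PRELIMINARIES

Throughout, (H1) holds, $J$ is symmetric, and $K,c$ are positive constants that may change from line to line. We use $\hat f(\omega)=\int f(t)e^{-i\omega t}dt$.

### A. Dissipation of the energy

Assume (H2). With $a=T(u)$, define

$$\Psi(u)=\sum_n\int_0^{u_n}T,\qquad V=u^Ta-\Psi(u)-\tfrac12a^TJa-b^Ta,\qquad \xi=u-Ja-b.$$

Since $EA^{-1}B=-1$, trajectories satisfy, almost everywhere,

$$\xi_n=EA^{-1}\dot x_n,\qquad \dot V=\xi^T\dot a,\qquad \ddot x_n=A\dot x_n+B(J\dot a)_n.\tag{5}$$

Consequently,

$$\|\xi\|+\|\dot a\|+\|\ddot x\|\le K\|\dot x\|,\qquad |\dot V|\le K\|\dot x\|^2.\tag{6}$$

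If $\int z^2d\nu<\infty$, Taylor's formula turns (3) into

$$\psi(\omega)=-i\mu\omega+\omega^2m(\omega),\qquad m(\omega)=\sigma+\int\!\!\int_0^z(z-r)e^{i\omega r}\,dr\,\nu(dz).\tag{7}$$

Here $\mu$ is real, $m$ is continuous, and $|m|\le m(0)$. We call such a $\psi$ a *certificate* for the network if $\mu>0$ and

$$\operatorname{Re}\big[\psi(\omega)(\alpha^{-1}-wH(i\omega))\big]\ge c\min(\omega^2,1)\tag{8}$$

for all $\omega$ and all eigenvalues $w$ of $J$.

The energy $V$ need not decrease along (2). The following estimate replaces monotonicity.

**Lemma 1.** *If the network has a certificate, then for all $t_0<t_1$,*

$$\int_{t_0}^{t_1}\|\dot x\|^2dt\le K_1\big(V(t_0)-V(t_1)\big)+K_2\big(\|\dot x(t_0)\|^2+\|\dot x(t_1)\|^2\big).\tag{9}$$

*The constants $K_1,K_2>0$ are independent of the trajectory and depend on $T$ only through $\alpha$.*

*Proof.* Extend $u|_{[t_0,t_1]}$ continuously by constants to a function $\tilde u$ on $\mathbb R$. Put $\tilde a=T(\tilde u)$, $f=\dot{\tilde u}$ and $g=\dot{\tilde a}$.

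The function $\Psi$ is convex with $\alpha$-Lipschitz gradient, so

$$\Psi(u')-\Psi(u)-T(u)^T(u'-u)\ge\tfrac1{2\alpha}\|T(u')-T(u)\|^2.$$

Take $u=\tilde u(t)$ and $u'=\tilde u(t+z)$. The left side equals $\int_t^{t+z}\int_t^{t'}g(t'')^Tf(t')\,dt''dt'$. Integration over $t$ gives

$$\int_0^z(z-r)\langle g,f(\cdot+r)\rangle_{L^2}\,dr\ge\tfrac1{2\alpha}\|\tilde a(\cdot+z)-\tilde a\|_{L^2}^2.$$

Integrate against $\nu$, and add $\sigma$ times the inequality $\langle g,f\rangle_{L^2}\ge\alpha^{-1}\|g\|_{L^2}^2$. By Plancherel's theorem,

$$\operatorname{Re}\int m\,\hat g^*\hat f\,d\omega\ \ge\ \frac1\alpha\int\frac{\operatorname{Re}\psi}{\omega^2}\|\hat g\|^2d\omega.\tag{10}$$

Let $\eta=\dot x\,\mathbf 1_{[t_0,t_1]}$ and $\varepsilon^2=\|\dot x(t_0)\|^2+\|\dot x(t_1)\|^2$. We have $\|(i\omega I-A)^{-1}\|\le K\min(1,|\omega|^{-1})$. Transforming the last equation in (5), with its two boundary terms, therefore gives

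$$\hat\eta_n=(i\omega I-A)^{-1}B\,(J\hat g)_n+O_{L^2}(\varepsilon).\tag{11}$$

Multiplying by $E$ and by $EA^{-1}$ yields

$$\hat f=HJ\hat g+O_{L^2}(\varepsilon),\qquad \widehat{\xi\mathbf 1_{[t_0,t_1]}}=\frac{H-1}{i\omega}J\hat g+O_{L^2}(\varepsilon).$$

Because $\hat g^*J\hat g$ is real, the second identity and (5) imply

$$2\pi\big(V(t_1)-V(t_0)\big)=\int\operatorname{Re}\Big[\frac{H}{i\omega}\Big]\hat g^*J\hat g\,d\omega+O(\varepsilon\|g\|_{L^2}).$$

Substitute the first identity in (10), and use $m=\psi/\omega^2-\mu/(i\omega)$ and (8). This gives

$$c\int\min(1,\omega^{-2})\|\hat g\|^2d\omega\le2\pi\mu\big(V(t_0)-V(t_1)\big)+K\varepsilon\|g\|_{L^2}.$$

By (11), the left side is at least $c\|\eta\|_{L^2}^2-K\varepsilon^2$. By (6), $\|g\|_{L^2}\le K\|\eta\|_{L^2}$. Young's inequality now gives (9). ∎

### B. Properties of the network

**Lemma 2.** *Under (H2), every bounded trajectory of a network with a certificate has finite length and converges to a fixed point.*

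*Proof.* Both $V$ and $\dot x$ are bounded, so (9) gives $\dot x\in L^2$. By (6), $\dot x\to0$ and $V$ tends to a limit $V^*$. Letting $t_1\to\infty$ in (9),

$$\mathcal I(t):=\int_t^\infty\|\dot x\|^2\le K\big(|V(t)-V^*|+\|\dot x(t)\|^2\big).\tag{12}$$

Let $\bar u$ be an accumulation point of $u(t)$. Parametrize each orthant at $\bar u$ by $u_n=\bar u_n\pm z_n^l$, with $z_n\ge0$. Continuous subanalytic functions of one variable have convergent Puiseux expansions [21]. Hence, for a suitable integer $l$, each $a_n$ extends analytically in $z_n$ near zero, and $V$ extends analytically in $z$.

On the orthant, $\partial V/\partial z_n=\xi_n\,\partial a_n/\partial z_n$. The Łojasiewicz gradient inequality for analytic functions [22] thus gives $\gamma\in[\frac12,1)$ such that, near $\bar u$,

$$|V-V^*|^\gamma\le K\|\nabla_zV\|\le K\|\xi\|.$$

Finitely many such neighborhoods cover the limit set. Taking the largest exponent and using (6) and (12), we obtain $\mathcal I^\gamma\le K\|\dot x\|$ for all large $t$. While $\mathcal I>0$,

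$$-\frac d{dt}\mathcal I^{1-\gamma}=(1-\gamma)\frac{\|\dot x\|^2}{\mathcal I^\gamma}\ge c\|\dot x\|.$$

If $\mathcal I$ reaches zero, the trajectory is stationary from then on. In either case the length is finite. The limit is a fixed point because $\dot x\to0$. ∎

To prove boundedness without coercivity, we use a form of Meshulam's theorem [23]. We include a proof of the uniformity that we need.

**Lemma 3.** *Given finitely many affine subspaces of $\mathbb R^N$, the images of a point under all finite compositions of the orthogonal projections onto them form a bounded set.*

*Proof.* Write the projections as $x\mapsto P_ix+f_i$, where $P_i$ projects onto a linear subspace $L_i$ and $f_i\perp L_i$. We show by induction on their number that all compositions $x\mapsto Qx+f$ satisfy

$$\|f\|\le K,\qquad\|x-Qx\|^2\le K(\|x\|^2-\|Qx\|^2).$$

The empty family is trivial. All maps preserve the component in $\bigcap_iL_i$, so we may assume that this intersection is zero.

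Call a word in the projections a *block* if it uses all of them and no proper prefix does. For a block, put $\delta^2=\|x\|^2-\|Qx\|^2$. By induction, and by Pythagoras for the last step, the linear part of every prefix moves $x$ by at most $K\delta$. Each $L_i$ contains one of the resulting points. Since $\max_i\operatorname{dist}(x,L_i)$ is a norm, $\|x\|\le K\delta$.

Thus all blocks satisfy $\|Q\|\le\varrho$ for one $\varrho<1$. Their translation parts are uniformly bounded by induction. Every word is a sequence of blocks followed by a word omitting some projection, so a geometric series bounds $f$. The second inequality follows from $\|Q\|\le\varrho$ if a block occurs, and from induction otherwise. ∎

**Lemma 4.** *Suppose that an LCA satisfies (H2)–(H3), has a certificate, and has $H'(0)<0$. Then all its trajectories are bounded.*

*Proof.* For an LCA,

$$V+\tfrac12\|y\|^2=\tfrac12\|y-\Phi a\|^2+\sum_n\int_0^{u_n}(r-T(r))\,dT(r),\tag{13}$$

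and each integral is nonnegative by (H3).

Modify $T$ to be constant on each side outside $[-L,L]$, where $L>\|u(0)\|_\infty$. This preserves (H2)–(H3) and $\alpha$. The modified trajectory is bounded because $A$ is stable, so Lemma 2 applies to it. By (9) and (13), its integral $\int_0^\infty\|\dot x\|^2$ is bounded independently of $L$. On any finite interval it agrees with the original trajectory for large $L$. Hence the original trajectory has $\dot x\in L^2$.

By (6), $\dot x$, $\xi$ and $V$ are bounded, and by (13) so is $\Phi a$. Since

$$\xi=u-a+\Phi^T(\Phi a-y),$$

the vectors $u-a$ and $\Phi u$ are bounded. So is $(I-P)u$, where $P$ is the orthogonal projector onto $\ker\Phi$.

Put $\tau_0=-H'(0)=EA^{-2}B$ and $h_n=-EA^{-1}x_n/\tau_0$. From (2) and (5),

$$\tau_0\dot h=-\xi,\qquad h_n=u_n-\xi_n-EA^{-2}\dot x_n/\tau_0.$$

Thus $h-u$ is bounded. For $z=Ph$, the difference $e=u-z$ is therefore bounded, say $\|e\|_\infty\le R$. By (H3), $u-a=D(t)u$ for a diagonal matrix $D(t)$ with entries in $[0,1]$. It follows that

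$$\tau_0\dot z=-z+F_t(z),\qquad F_t(z)=P\big(z-D(t)(z+e(t))\big).$$

The map $z\mapsto z-D(z+e)$ is a convex combination of the finitely many such maps with $D_{nn}\in\{0,1\}$ and $e_n=\pm R$. Each of these is an orthogonal projection onto an affine subspace. Apply Lemma 3 to these projections and $P$. The closed convex hull $\mathcal K$ of the orbit of $z(0)$ is compact, and every $F_t$ preserves it. Picard iteration in

$$z(t)=e^{-t/\tau_0}z(0)+\tau_0^{-1}\int_0^te^{-(t-r)/\tau_0}F_r(z(r))\,dr$$

shows that $z(t)\in\mathcal K$. Hence $u$ is bounded, and so are $a$ and $x$. ∎

### C. Properties of Lévy exponents

Let $\chi(s)=q(s)p(-s)$, so that $H(i\omega)=\chi(i\omega)/|p(i\omega)|^2$. Associate with (3) the functional

$$\ell(\phi)=\theta\phi'(0)+\sigma\phi''(0)+\int\big(\phi(z)-\phi(0)-z\phi'(0)\mathbf 1_{|z|\le1}\big)\nu(dz).\tag{14}$$

It satisfies $\ell(e^{i\omega\cdot})=-\psi(\omega)$. As a distribution, it equals $\nu$ away from zero.

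**Lemma 5.** *Suppose that a Lévy exponent $\psi\not\equiv0$ satisfies (4). Then*

$$\int z^2d\nu<\infty,\qquad\mu>0,\qquad\operatorname{Re}\psi\ge c\min(\omega^2,1).$$

*Moreover, $H'(0)<0$, $H$ has no zeros in $\operatorname{Re}s\ge0$, and $\deg p-\deg q\le2$.*

*Proof.* Near zero, (4) gives $\operatorname{Re}\psi=\operatorname{Re}[\psi(1-H)]\le K|\omega||\psi|$. Also,

$$\nu(|z|>2/\delta)\le\frac2\delta\int_0^\delta\operatorname{Re}\psi\,d\omega.$$

Hence $\psi=O(|\omega|^\gamma)$ at zero implies $\nu(|z|>r)=O(r^{-1-\gamma})$ at infinity. Starting with $\gamma=0$, we get $\int_{|z|>1}|z|^{1/2}d\nu<\infty$, so we may take $\gamma=\frac12$. This gives $\int_{|z|>1}|z|\,d\nu<\infty$, so $\psi=O(|\omega|)$ and $\operatorname{Re}\psi=O(\omega^2)$. Fatou's lemma now gives the second moment.

Expanding (4) to second order with (7) yields

$$m(0)=-\mu H'(0).\tag{15}$$

The function $H(i\omega)$ is not identically real, since $H(s)=H(-s)$ is incompatible with the location of its poles. Therefore $\psi$ is not a multiple of $i\omega$. Thus $m(0)>0$ and $\mu\ne0$.

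The lower bound on $\operatorname{Re}\psi$ is immediate if $\sigma>0$. Suppose $\sigma=0$, so that $\nu\ne0$. Denoting even and odd parts by subscripts, Fourier inversion of (4) gives

$$\chi_e(\partial)\nu_e=\chi_o(\partial)\nu_o\qquad\text{on }(0,\infty).$$

The two polynomials are nonzero and have different degrees. Repeated integration shows that the measure acted on by the operator of higher order is absolutely continuous. If $\nu$ were singular, that measure would vanish. The other would then solve a homogeneous differential equation, so it would be smooth and would vanish too. This is impossible.

Hence $\nu$ dominates a nonzero integrable density. Consequently $\operatorname{Re}\psi>0$ for $\omega\ne0$, and the Riemann–Lebesgue lemma bounds it away from zero at infinity. Together with $m(0)>0$, this proves the lower bound.

Finally, let $n_-,n_0,n_+$ count the zeros of $q$ with negative, zero and positive real part. The imaginary zeros form an even factor of $q$, which is real on the imaginary axis. Remove this factor, normalized to equal $1$ at zero. The resulting filter still satisfies (4). Let $-\vartheta(\omega)$ be its continuous argument, with $\vartheta(0)=0$.

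On $\omega>0$ we have $|\arg\psi|<\pi/2$. By (4), $\arg\psi-\vartheta$ is constant there, and its limit at zero is $-\operatorname{sign}(\mu)\pi/2$. Hence $0<\operatorname{sign}(\mu)\vartheta<\pi$. On the other hand,

$$\vartheta(\infty)=\frac\pi2(\deg p-n_-+n_+)=\frac\pi2\big(\deg p-\deg q+n_0+2n_+\big)>0.$$

Therefore $\mu>0$ and the last bracket is at most two. Since $n_0$ is even and $\deg p>\deg q$, we get $n_0=n_+=0$. Equation (15) gives $H'(0)<0$. ∎

The next lemma is a rational case of a factorization due to Rogers [24].

**Lemma 6.** *If $Z_1,Z_2$ are nonzero RC impedances, then $\psi(\omega)=-i\omega Z_1(-i\omega)/Z_2(i\omega)$ is a Lévy exponent with finite second moment and $\mu>0$.*

*Proof.* Put $s=i\omega$, $X_r=-s/(r-s)$ and $Y_r=s/(r+s)$ for $r>0$. These are the exponents of exponentially distributed positive and negative jumps.

The function $-sZ_1(-s)$ is a nonnegative combination of $-s$ and functions $X_r$. By the Foster expansion of an RC admittance (see [25, Ch. 7]), $1/Z_2(s)$ is a nonnegative combination of $1$, $s$ and functions $Y_{r'}$. All the resulting products are Lévy exponents with finite second moment, because

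$$-s^2=\omega^2,\quad -sY_{r'}=-s+r'Y_{r'},\quad sX_r=s+rX_r,\quad X_rY_{r'}=\frac{rX_r+r'Y_{r'}}{r+r'}.$$

Finally, $\mu=Z_1(0)/Z_2(0)>0$. ∎

### D. Construction of periodic trajectories

Fix an integer $d\ge1$ and a frequency $\omega_0>0$ such that $H_j:=H(ij\omega_0)\ne0$ for all integers $j$. A *pair* $(U,S)$ consists of

- a nonzero real $2\pi$-periodic trigonometric polynomial $U$ with mean zero and degree at most $d$, and
- a real polynomial $S$ with $S'>0$ on the range of $U$.

Let $U_j$ and $S(U)_j$ denote Fourier coefficients, and define

$$\Gamma(U,S)=\Big(\operatorname{Im}\big[U_j\,\overline{S(U)_j}\,/H_j\big]\Big)_{j=1}^d\in\mathbb R^d.$$

Since $S$ can be rescaled, the finite sums of these vectors form a convex cone $\mathcal G$.

**Lemma 7.** *If $\mathcal G=\mathbb R^d$, some LCA satisfying (H2)–(H3) has a periodic trajectory with nonconstant output.*

*Proof.* Start with $U^1=\sum_{j=1}^d\cos jt$ and $S^1(r)=r$. By assumption, we can extend this to pairs $(U^l,S^l)$, $1\le l\le L$, with $\sum_l\Gamma(U^l,S^l)=0$.

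Let $d'\ge d$ bound the degrees of the $S^l(U^l)$, and take an integer $Q>2d'$. For nodes $n=(l,r)$ with $0\le r<Q$, prescribe

$$u_n(t)=U^l(\omega_0t+2\pi r/Q),\qquad a_n(t)=S^l(u_n(t)).$$

Their $j$th Fourier coefficient vectors $\mathbf u_j,\mathbf a_j$ lie in $\mathcal E_j=\mathbb C^L\otimes(e^{2\pi ijr/Q})_r$. These subspaces are mutually orthogonal for $|j|\le d'$.

For $1\le j\le d$, put $\mathbf v_j=\mathbf u_j/H_j$. The first pair ensures that $\mathbf a_j\ne0$, and $\sum_l\Gamma(U^l,S^l)=0$ says that $\mathbf a_j^*\mathbf v_j$ is real. Therefore

$$J_j=\frac{\mathbf v_j\mathbf a_j^*+\mathbf a_j\mathbf v_j^*}{\|\mathbf a_j\|^2}-\frac{(\mathbf a_j^*\mathbf v_j)\,\mathbf a_j\mathbf a_j^*}{\|\mathbf a_j\|^4}$$

is Hermitian, maps $\mathbf a_j$ to $\mathbf v_j$, and vanishes on $\mathcal E_j^\perp$. The matrix $J_0=\sum_{j=1}^d(J_j+\overline{J_j})$ is real and symmetric. It annihilates the mean of $a$ and all its harmonics above $d$. Hence the periodic response of $H$ to $J_0a(t)$ is exactly $u(t)$.

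It remains to turn this network into an LCA. Take two copies of every node, carrying identical signals. Replace each $S^l$ by $S^l/\epsilon$, and use

$$J=\epsilon\begin{pmatrix}0&J_0\\J_0&0\end{pmatrix}.$$

For small $\epsilon>0$, the matrix $I-J$ is positive definite with unit diagonal. It therefore equals $\Phi^T\Phi$ for an invertible $\Phi$ with unit columns.

To obtain a common activation, fix $\lambda>0$ and consider the graph of each $S^l/\epsilon$ over the range of $U^l$. Translate these arcs into the convex region $\{(u,a):0<a<u-\lambda\}$, each strictly above and to the right of the preceding one. Prolong them by short tangent segments. Join them by segments starting from $(\lambda,0)$, finish with a ray of slope one, and round the corners with parabolas.

The result is a piecewise polynomial $C^1$ function on $[\lambda,\infty)$ with positive bounded derivative. Its odd extension, set to zero on $[-\lambda,\lambda]$, satisfies (H2)–(H3).

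The translations add constant vectors $u^0,a^0$ to the signals. Since $H(0)=1$, they are absorbed by choosing $y$ with $\Phi^Ty=u^0-Ja^0$. If an overcomplete dictionary is desired, add one coordinate in which $y$ is zero, and append copies of the new coordinate vector. Those nodes remain at rest. ∎

## IV. PROOF OF THE RESULTS

*Proof of Theorem 1.* Assume (d). By (4), the left side of (8) equals $\operatorname{Re}\psi/\alpha$ for every real $w$. Lemma 5 therefore shows that $\psi$ is a certificate for every symmetric network satisfying (H2), and that $H'(0)<0$. Lemma 2 gives (b), and Lemmas 2 and 4 give (a). Each of (a) and (b) implies (c).

Now assume (c). We construct $\psi$ in three steps.

*Step 1: a maximum principle.* Fix $d$ and $\omega_0$ as in Section III-D. By Lemma 7, the convex cone $\mathcal G$ is not $\mathbb R^d$. Hence some nonzero $\beta\in\mathbb R^d$ satisfies $\beta^T\Gamma(U,S)\ge0$ for every pair. Put

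$$\psi_j=-i\beta_j/H_j\quad(1\le j\le d),\qquad\psi_{-j}=\overline{\psi_j},\qquad\psi_0=0.$$

Then $\operatorname{Re}(\psi_jH_j)=0$. Let $\mathcal M$ be the operator that multiplies the $j$th Fourier coefficient by $\psi_j$. By Parseval's identity,

$$\int_0^{2\pi}(\mathcal MU)\,S(U)\,dt=4\pi\,\beta^T\Gamma(U,S)\ge0.\tag{16}$$

By uniform approximation, the integral is nonnegative for every continuous nondecreasing $S$. The restriction on the mean of $U$ can also be dropped, since $\mathcal M1=0$.

Suppose $U$ has a unique maximum on the circle at $0$. Take $S(r)=\max(r-r_0,0)$ and let $r_0\uparrow U(0)$. The normalized weights $S(U(t))$ concentrate at zero, so

$$(\mathcal MU)(0)\ge0.\tag{17}$$

Adding $\epsilon\cos t$ and letting $\epsilon\downarrow0$ extends (17) to every $U$ of degree at most $d$ with a global maximum at zero.

*Step 2: an exponent on the circle.* By (17), the functional $W\mapsto\mathcal M[(\cos t-1)W](0)$ is nonnegative on nonnegative trigonometric polynomials of degree at most $d-1$. By the Riesz extension and representation theorems, it is integration against a finite positive measure $\rho$ on the circle.

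The function $1-e^{ijt}+ij\sin t$ vanishes to second order at zero, so it is divisible by $1-\cos t$. With $\theta_0=-\mathcal M[\sin](0)$, we obtain

$$\psi_j=-i\theta_0j+\int\frac{1-e^{ijt}+ij\sin t}{1-\cos t}\,\rho(dt),\qquad|j|\le d.\tag{18}$$

Since $\beta\ne0$, we can normalize so that $|\theta_0|+\|\rho\|=1$. Let $d\to\infty$ and take a weakly convergent subsequence. The limit has the same normalization, and the numbers (18) now satisfy $\operatorname{Re}(\psi_jH_j)=0$ for every integer $j$.

Identify the circle with $(-\pi,\pi]$ and replace $j$ in (18) by $\omega/\omega_0$. This defines a nonzero Lévy exponent $\psi^{\omega_0}$, in which an atom of $\rho$ at zero supplies the quadratic term. Its jumps lie in $[-\pi/\omega_0,\pi/\omega_0]$, and it satisfies (4) on $\omega_0\mathbb Z$.

*Step 3: passage to the line.* Let $r$ be a real, even, smooth function with compact support, and put $\phi=\chi(\partial)r$. For small $\omega_0$, the function $\phi$ agrees with its $2\pi/\omega_0$-periodization on $[-\pi/\omega_0,\pi/\omega_0]$. The functional (14) of $\psi^{\omega_0}$ therefore satisfies

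$$\ell^{\omega_0}(\phi)=-\frac{\omega_0}{2\pi}\sum_j\psi_j\,\chi(ij\omega_0)\,\hat r(j\omega_0)=0,\tag{19}$$

because the terms are odd in $j$.

Write this functional in the equivalent form

$$\ell^{\omega_0}(\phi)=\theta_1\phi'(0)+\int\Big(\phi(z)-\phi(0)-\frac{z\phi'(0)}{1+z^2}\Big)\frac{1+z^2}{z^2}\,G(dz),$$

where $G$ is a finite positive measure, and rescale so that $|\theta_1|+\|G\|=1$. The integrand is continuous on $[-\infty,\infty]$, with value $\phi''(0)/2$ at zero and $-\phi(0)$ at both ends.

Only countably many $\omega_0$ were excluded. We can therefore let $\omega_0\to0$ along a sequence for which $\theta_1$ converges and $G$ converges weakly on $[-\infty,\infty]$. The limit consists of a Lévy exponent $\psi$ and a mass $\varkappa\ge0$ at infinity, not both zero. By (19),

$$\int(\psi(\omega)+\varkappa)\,\chi(i\omega)\,\hat r(\omega)\,d\omega=0$$

for every such $r$. Hence $\operatorname{Re}[(\psi+\varkappa)\chi(i\omega)]$, which is continuous, even and of polynomial growth, vanishes identically. At $\omega=0$ this gives $\varkappa=0$. Thus $\psi\not\equiv0$, and (4) holds. ∎

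*Proof of Theorem 2.* (i) Lemma 5 gives the statements about zeros and relative degree. For the step response we use the Wiener–Hopf factorization ([26, Ch. 6], and [27, Ch. XVIII] for the compound Poisson case). It states that every nonzero Lévy exponent can be written as

$$\psi(\omega)=\kappa_+(-i\omega)\,\kappa_-(i\omega),$$

where $\kappa_\pm$ are nonzero Bernstein functions. Such a function is holomorphic with positive real part in $\operatorname{Re}s>0$ and is continuous up to the boundary. On $(0,\infty)$ it is nondecreasing and concave, and both $\kappa(s)/s$ and $1/\kappa(s)$ are Laplace transforms of positive measures [25].

Take $\psi$ satisfying (4), and consider

$$F(s)=sH(s)\,\kappa_-(s)/\kappa_+(s).$$

By Lemma 5, $F$ is continuous and nonzero on the closed right half-plane minus the origin. Its argument, chosen to vanish on the positive real axis, is a bounded harmonic function. Moreover, $F(i\omega)=i\omega H(i\omega)\psi(\omega)/|\kappa_+(i\omega)|^2$ is real.

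Thus $\arg F$ equals $j\pi$ on the upper imaginary axis and $-j\pi$ on the lower, for some integer $j$. Uniqueness for bounded harmonic functions gives $\arg F=2j\arg s$, so $F=cs^{2j}$ with $c>0$.

For real $s>0$, we have $\kappa_+(s)\ge\kappa_+(1)\min(s,1)$ and $\kappa_-(s)\le\kappa_-(1)\max(s,1)$. Hence $F$ is bounded near zero and is $O(s)$ at infinity. This forces $j=0$, and so

$$H(s)=c\,\frac{\kappa_+(s)}{s}\cdot\frac1{\kappa_-(s)}.$$

The impulse response is a convolution of positive measures, so the step response is nondecreasing.

(ii) If the impulse response $h$ is nonincreasing, take

$$\psi(\omega)=\int_0^\infty(1-e^{i\omega z})(-h'(z))\,dz=-i\omega H(-i\omega).$$

Then $\psi H=-i\omega|H|^2$. If $H=Z_1Z_2$, the exponent of Lemma 6 gives $\psi H=-i\omega|Z_1|^2$. In both cases (4) holds.

(iii) One pole or two real poles are covered by (ii). Degree three or more is excluded by (i). So is a pair of nonreal poles, whose impulse response is a damped sine. ∎

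*Proof of Theorem 3.* The eigenvalues of $J$ lie in $[w_0,1]$, where $w_0=1-\|\Phi\|^2>-g_H$.

Both the modulus and the argument of $p(i\omega)$ increase for $\omega>0$. So if $p(i\omega)$ is real and $\omega\ne0$, then $|p(i\omega)|\ge g_H>1$. By continuity from $w=0$, the zeros $z_l$ of $p-w$ lie in the open left half-plane for all $w\in[w_0,1]$, except for a simple zero at the origin when $w=1$.

Apply Lemma 6 with $Z_1=1/(s+\epsilon)$ and $Z_2=p'/p$. Writing $N_w=(p-w)/p'$, we obtain

$$\operatorname{Re}[\psi(1-wH)]=\frac{\omega^2}{\epsilon^2+\omega^2}\Big(\operatorname{Re}N_w(i\omega)+\epsilon\,\frac{\operatorname{Im}N_w(i\omega)}{\omega}\Big).$$

Since $p'$ has only negative real zeros, both $\operatorname{Re}N_w$ and $\operatorname{Im}N_w/\omega$ extend continuously to the compact set $(w,\omega)\in[w_0,1]\times[0,\infty]$. The identity $1/N_w=\sum_l(s-z_l)^{-1}$ shows that $\operatorname{Re}N_w>0$ at every finite $\omega$, except at $(w,\omega)=(1,0)$. Its value at infinity is $k^{-2}\sum_l\tau_l^{-1}>0$.

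At the exceptional point, $\operatorname{Re}N_w=0$ and $\operatorname{Im}N_w/\omega=1$. For small $\epsilon>0$, the bracket therefore has a positive lower bound. Thus $\psi$ is a certificate with $\alpha=1$. Since $H'(0)=-\sum_l\tau_l<0$, Lemmas 2 and 4 prove convergence.

For sharpness, take $N>1+g_H$ and a dictionary with positive definite Gram matrix

$$\Phi^T\Phi=(1-\varrho)I+\varrho\mathbf 1\mathbf 1^T,\qquad\varrho=g_H/(N-1).$$

Then $\|\Phi\|^2=1+g_H$ and $J\mathbf 1=-g_H\mathbf 1$. Use the soft threshold at level $\lambda$, and choose $y$ so that $u=(\lambda+2)\mathbf 1$ is an equilibrium. Because $p(i\omega_\pi)=-g_H$, the function $u(t)=(\lambda+2+\cos\omega_\pi t)\mathbf 1$ defines a periodic trajectory on which all nodes stay active. ∎

## V. EXAMPLE

For second-order nodes, linear analysis does not detect the failure in Theorem 2. At a fixed point where $T$ is differentiable, the characteristic equations are $s^2+2\zeta s+1=w$, where $w$ ranges over the real eigenvalues of $J\operatorname{diag}T'(u)$. For every $\zeta>0$ they have no nonzero imaginary roots. They are stable exactly when all $w<1$, as in the ideal network.

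The following seven-node LCA nevertheless oscillates. Take $H=1/p$ with $p(s)=\frac25s^2+\frac1{10}s+1$, and

$$J_{nn'}=\frac6{35}\Big(\cos\frac{2\pi(n-n')}7-\cos\frac{4\pi(n-n')}7\Big).$$

This matrix has zero diagonal and norm $3/5$, so $I-J$ is the Gram matrix of an invertible dictionary. Choose $\Phi^Ty=4\cdot\mathbf 1$ and any activation satisfying (H2)–(H3) with $T(4+r)=1+r+r^2/3$ for $|r|\le1.3$.

Let $U(t)=\cos t-\frac12\sin2t$, so that $|U|\le3\sqrt3/4<1.3$. The first and second harmonics of $U+U^2/3$ are

$$W_1=\cos t-\tfrac16\sin t,\qquad W_2=-\tfrac12\sin2t+\tfrac16\cos2t.$$

Direct differentiation gives $p(\partial)U=\frac35W_1-\frac35W_2$. On signals shifted by $2\pi n/7$, the matrix $J$ multiplies the first harmonic by $3/5$ and the second by $-3/5$. It annihilates harmonics $0$, $3$ and $4$. Hence

$$u_n(t)=4+U(t+2\pi n/7)$$

is an exact periodic solution of $p(\partial)u=JT(u)+\Phi^Ty$.

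## VI. SUMMARY

For identical nodes satisfying (H1), condition (4) decides whether the LCA converges for all dictionaries and all monotone Lipschitz subanalytic shrinkage functions. It also decides whether bounded trajectories converge in all symmetric networks satisfying (H2). Two RC stages are always safe, with no separation of time constants, even when the objective is nonconvex and its critical points are not isolated. A third RC stage or any overshoot permits a periodic output in some LCA.

For RC cascades and activations of slope at most one, Theorem 3 gives the sharp norm condition that restores the guarantee. With three equal stages it reads $\|\Phi\|^2<9$. We leave open the classification for the soft threshold alone, and whether every unsafe filter admits an attracting oscillation.
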